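# The Worst-Case Convergence Rate of the Triangular GPSS Iteration and Its Dependence on Sparsity and Numbering

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Jacobian-free methods of Amiri, Darvishi, Cordero and Torregrosa for weakly nonlinear systems use, as inner solver, either the Hermitian/skew-Hermitian splitting (HSS) scheme or a triangular form of the generalized positive definite and skew-Hermitian splitting (GPSS) scheme. The latter had the smaller spectral radius in their experiments. We determine how slow it can be when its parameter is optimal. Let the coefficient matrix have order $n\ge2$, and let its Hermitian part be positive definite, with condition number at most $\kappa$, where $\kappa\ge2$, and at most $d\ge1$ off-diagonal nonzeros per row. The worst-case number of steps per digit is then of exact order $\kappa\min\{\sqrt d,\ln n\}$, against $O(\sqrt\kappa)$ for HSS. We find the leading constant when $n\to\infty$ and $d/\ln^2n\to\infty$, and we give a closed-form parameter that achieves these bounds. With the best numbering of the unknowns, the worst-case order is $\kappa$. For the five-point convection-diffusion matrix with a fixed convection coefficient, the count is $O(h^{-1})$ for the lexicographic numbering, but of order $h^{-2}$, with explicit constants, for red–black and random numberings.

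**Keywords:** weakly nonlinear system; HSS method; GPSS method; optimal parameter; triangular truncation; sparse matrix

## 1. Introduction

Let $A\in\mathbb C^{n\times n}$ be a large, sparse matrix whose Hermitian part $H$ is positive definite. Two-stage methods [1] solve the weakly nonlinear system

$$Ax=\varphi(x)\tag{1}$$

through a sequence of linear systems

$$As=b,\tag{2}$$

in which only $b$ changes. Each of them is treated by an inner iteration, started from $s_0=0$ and stopped when

$$\|b-As_l\|\le\eta\|b\|,\qquad 0<\eta<1.\tag{3}$$

Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm.

Bai, Golub and Ng [2] introduced the HSS scheme for (2). It needs $O(\sqrt\kappa)$ steps per digit, where $\kappa$ is the condition number of $H$. Bai and Yang [3] applied it to (1). Bai et al. [4] replaced $H$ by a positive definite matrix that may be triangular, so that one half-step becomes a substitution. Cao et al. [5] extended this idea to the GPSS scheme, which Li and Wu [6] combined with Newton's method. Amiri et al. [7] built the Jacobian-free methods JFHSS and JFGPSS on these two inner solvers. For a convection-diffusion problem, they found that the triangular GPSS scheme had a smaller optimal spectral radius than HSS in every test. They also noted that no formula for its parameter is available, and tuned it by experiment.

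These observations raise a question. The HSS scheme does not depend on how the unknowns are numbered, but the triangular scheme does. *How slow can the optimally tuned triangular scheme be, and how much do sparsity and the numbering matter?*

To our knowledge, the existing theory does not answer this. It bounds the spectral radius by the norm of a Cayley transform, which is less than one [4,5], and it gives explicit rates when the positive definite part of the splitting is normal [8]. Masoudi and Salkuyeh [9] recently gave necessary and sufficient conditions for the convergence of a wider family of splittings, together with a parameter based on Frobenius norms.

The closest quantitative results concern SOR. Mathias [10] found a sharp logarithmic bound for triangular truncation, and Oswald [11] showed that a logarithm occurs in the worst-case rate of SOR. Oswald and Zhou [12], following a suggestion of Kashin, removed it by a renumbering obtained from the paving theorem [13]. The sensitivity of SSOR to the numbering is classical [14].

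In this paper, we determine the worst-case rate of the triangular GPSS scheme in terms of the order of $A$ and the sparsity and condition number of $H$. The lower bounds concern the spectral radius itself and hold for all parameters at once. Sparsity gives little protection: $O(\ln^2n)$ nonzeros per row already allow the same order of slowness as full matrices.

Section 2 describes the schemes and proposes a parameter. Section 3 contains the worst-case analysis. Section 4 treats the convection-diffusion matrix of [7] and an explicit, nearly extremal example. Section 5 collects the conclusions and the questions left open.

## 2. The Schemes and a New Parameter

Write $A=H+S$ with $H=\frac12(A+A^*)$ and $S=\frac12(A-A^*)$, where $n\ge2$. Let $\lambda$ and $\Lambda$ be the smallest and largest eigenvalues of $H$, and put

$$\kappa=\Lambda/\lambda,\qquad a=\tfrac12(\Lambda+\lambda),\qquad \delta=\tfrac12(\Lambda-\lambda).$$

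We call a Hermitian matrix *$d$-sparse*, where $d\ge1$, if each row has at most $d$ nonzero off-diagonal entries.

### 2.1. HSS and GPSS Iteration Methods

A splitting $A=P_1+P_2$ and a parameter $\alpha>0$ define the iteration

$$\begin{cases}(\alpha I+P_1)s_{l+\frac12}=(\alpha I-P_2)s_l+b,\\ (\alpha I+P_2)s_{l+1}=(\alpha I-P_1)s_{l+\frac12}+b.\end{cases}\tag{4}$$

The HSS scheme has $P_1=H$ and $P_2=S$.

For a matrix $X$, let $\widetilde X$ be the matrix with entries $\operatorname{sgn}(i-j)X_{ij}$. Write $H=D+L+L^*$, with $D$ diagonal and $L$ strictly lower triangular, and set $W=\widetilde H=L-L^*$. In this paper, *GPSS* always means (4) with

$$P_1=D+2L=H+W,\qquad P_2=S-W.\tag{5}$$

This is the splitting used in the experiments of [7, Equation (34)], where the auxiliary matrix $\mathcal K$ of the general scheme is zero. It is also one of the triangular splittings of [4]. The upper triangular version corresponds to the reversed numbering.

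Put

$$V=(\alpha I-P_1)(\alpha I+P_1)^{-1},\qquad U=(\alpha I-P_2)(\alpha I+P_2)^{-1}.$$

The iteration matrix is $T(\alpha)=(\alpha I+P_2)^{-1}VU(\alpha I+P_2)$. The matrix $U$ is unitary, and for a unit vector $y$ we have

$$\|(\alpha I\pm P_1)y\|^2=\alpha^2+\|P_1y\|^2\pm2\alpha\,y^*Hy.\tag{6}$$

Hence $\rho(T(\alpha))\le\|V\|<1$. Since $(\alpha I+P_1)(\alpha I+P_2)-(\alpha I-P_1)(\alpha I-P_2)=2\alpha A$, the residuals $r_l=b-As_l$ satisfy

$$r_l=(\alpha I+P_1)(VU)^l(\alpha I+P_1)^{-1}r_0.\tag{7}$$

### 2.2. A Measure of the Number of Steps

We define

$$\mathcal N(A,\alpha)=\frac{1+\rho(T(\alpha))}{1-\rho(T(\alpha))},\qquad \mathcal N(A)=\inf_{\alpha>0}\mathcal N(A,\alpha).\tag{8}$$

With $\mathcal N=\mathcal N(A,\alpha)$ and $\rho=\rho(T(\alpha))$, one has $\frac12(\mathcal N-1)\le1/\ln(1/\rho)\le\frac12\mathcal N$. Thus $\mathcal N$ measures the number of steps per digit. Choosing $b$ as a dominant eigenvector in (7) shows that, for some right-hand side, test (3) requires at least $\frac12(\mathcal N-1)\ln(1/\eta)$ steps.

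For HSS with $\alpha=\sqrt{\lambda\Lambda}$, the corresponding quantity is at most $\sqrt\kappa$ [2]. Unless stated otherwise, $\mathcal N$ refers to GPSS.

### 2.3. The Proposed Parameter

For $p\ge2$, let

$$\gamma_p=\frac1p\sum_{l=1}^p\left|\cot\frac{(2l-1)\pi}{2p}\right|=\frac2\pi\ln p+O(1).$$

Note that $\gamma_2=1$ and $\gamma_p\ge1$. For a $d$-sparse matrix $H$, we propose

$$\hat\alpha=\sqrt{\lambda\Lambda+\gamma^2\delta^2},\qquad \gamma=\min\{\sqrt d,\gamma_n\}.\tag{9}$$

This parameter uses the same spectral information as the HSS parameter. It need not be optimal for an individual matrix, but it achieves the worst-case bounds of Theorem 2 below.

## 3. Convergence Rate of the GPSS Method

### 3.1. Upper Bounds

**Theorem 1.** *Let $w\ge\|W\|$, and put*

$$\alpha=\sqrt{\lambda\Lambda+w^2},\qquad \Gamma=\frac{\alpha+w}{\lambda},\qquad \sigma=\frac{\Gamma-1}{\Gamma+1}.$$

*Then, for every skew-Hermitian part $S$, we have $\|V\|\le\sigma$, $\mathcal N(A,\alpha)\le\Gamma$, and*

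$$\|r_l\|\le\frac{\alpha+\Lambda+w}{\alpha+\lambda}\,\sigma^l\|r_0\|.\tag{10}$$

**Proof.** Since $\Gamma^{-1}=(\alpha-w)/\Lambda$, we have

$$c:=\frac{\Gamma+\Gamma^{-1}}2=\frac{a\alpha+\delta w}{\lambda\Lambda},\qquad \tau:=\frac{\Gamma-\Gamma^{-1}}2=\frac{\delta\alpha+aw}{\lambda\Lambda}.$$

These numbers satisfy $c^2-\tau^2=1$, $\alpha c=a+w\tau$ and $\alpha\tau=\delta+wc$. As $W$ is skew-Hermitian,

$$\|P_1-\alpha cI\|\le\|H-aI\|+\|W-w\tau I\|\le\delta+w\sqrt{1+\tau^2}=\alpha\tau.$$

Applying this to a unit vector $y$ and squaring, we get $\alpha^2+\|P_1y\|^2\le2\alpha c\,y^*Hy$. By (6),

$$\|V\|^2\le\frac{c-1}{c+1}=\sigma^2,$$

and so $\mathcal N(A,\alpha)\le\Gamma$. Finally, (10) follows from (7), because $\|\alpha I+P_1\|\le\alpha+\Lambda+w$ and $\|(\alpha I+P_1)^{-1}\|\le1/(\alpha+\lambda)$. $\square$

For $w=0$, these formulas reduce to the HSS parameter and bound. To apply them, we must estimate $\|W\|$. Part (a) of the next lemma is the bound of Mathias [10] in block form, and part (b) is elementary. We include the short proofs.

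**Lemma 1.** *Let $X\in\mathbb C^{n\times n}$ be Hermitian.*

*(a) For any labels $c_1,\dots,c_n\in\{1,\dots,p\}$, the matrix with entries $\operatorname{sgn}(c_i-c_j)X_{ij}$ has norm at most $\gamma_p\|X\|$. In particular, $\|\widetilde X\|\le\gamma_n\|X\|$.*

*(b) If $X$ is $d$-sparse, then $\|\widetilde X\|\le\sqrt d\,\|X\|$.*

**Proof.** Let $\zeta_l=e^{\mathrm i(2l-1)\pi/p}$. Discrete Fourier inversion gives

$$\operatorname{sgn}(m)=-\frac{\mathrm i}p\sum_{l=1}^p\cot\frac{(2l-1)\pi}{2p}\,\zeta_l^m,\qquad |m|<p.$$

Each matrix $(\zeta_l^{c_i-c_j}X_{ij})$ is unitarily similar to $X$, which proves (a). In (b), the Cauchy–Schwarz inequality bounds every absolute row and column sum of $\widetilde X$ by $\sqrt d\,\|X\|$. $\square$

**Corollary 1.** *Suppose that $\|W\|\le\gamma\delta$ for some $\gamma\ge1$, and let $\hat\alpha=\sqrt{\lambda\Lambda+\gamma^2\delta^2}$. Then*

$$\mathcal N(A,\hat\alpha)\le1+\gamma(\kappa-1),\tag{11}$$

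*and, for every $b$, test (3) holds after at most $\lceil\frac12(1+\gamma(\kappa-1))\ln(4/\eta)\rceil$ steps. If $H$ is $d$-sparse, the value of $\gamma$ in (9) is admissible.*

**Proof.** Take $w=\gamma\delta\ge\delta$ in Theorem 1. Then $(w+\lambda)^2\ge w^2+\lambda\Lambda$, so $\Gamma\le1+2w/\lambda$, which is (11). Also $\hat\alpha\ge a\ge\Lambda/2$ and $\hat\alpha\ge w$, so the prefactor in (10) is at most $4$. The step count follows from $\sigma\le e^{-2/\Gamma}$. For the last assertion, apply Lemma 1 to $X=H-aI$, for which $\widetilde X=W$ and $\|X\|=\delta$. $\square$

### 3.2. Sharpness of the Bounds

Let $\mathcal N_{\max}(n,d,\kappa)$ be the supremum of $\mathcal N(A)$ over all matrices $A$ of order $n$ whose Hermitian part is positive definite, is $d$-sparse, and has condition number at most $\kappa$.

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that, for all $n\ge2$, $d\ge1$ and $\kappa\ge2$,*

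$$c_1\,\kappa\min\{\sqrt d,\ln n\}\le\mathcal N_{\max}(n,d,\kappa)\le c_2\,\kappa\min\{\sqrt d,\ln n\}.\tag{12}$$

*If $n\to\infty$ and $d/\ln^2n\to\infty$, then, uniformly in $\kappa\ge2$,*

$$\mathcal N_{\max}(n,d,\kappa)=\left(\frac2\pi+o(1)\right)(\kappa-1)\ln n.\tag{13}$$

*Both upper bounds hold with the parameter (9). Both lower bounds hold already for real symmetric matrices $A$ with constant diagonal.*

The matrix $T(\alpha)$ is in general not normal, so a lower bound for $\|V\|$ would not prove the theorem. We have to locate an eigenvalue for every $\alpha$. This takes three lemmas.

**Lemma 2.** *Let $F=A^{-1}(\alpha^2I+P_2P_1)$. The eigenvalues of $T(\alpha)$ are the numbers $z=(\mu-\alpha)/(\mu+\alpha)$, where $\mu$ is an eigenvalue of $F$. If $Fy=\mu y$ and $\|y\|=1$, then $\nu=(1+|z|)/(1-|z|)$ satisfies*

$$\nu\ge\frac{|\mu|}\alpha,\qquad \nu+\frac1\nu=\frac{|\mu|^2+\alpha^2}{\alpha\operatorname{Re}\mu}=\frac{\alpha^2+\|P_1y\|^2}{\alpha\,y^*Hy}.\tag{14}$$

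*In particular, $\mathcal N(A,\alpha)\ge\rho(F)/\alpha$.*

**Proof.** We have $(\alpha I\pm P_2)(\alpha I\pm P_1)=A(F\pm\alpha I)$. Therefore,

$$(F+\alpha I)^{-1}(F-\alpha I)=(\alpha I+P_1)^{-1}U(\alpha I-P_1).$$

The right-hand side is similar to $UV$, so it has the eigenvalues of $T(\alpha)$. The inequality and the first equality in (14) follow from $\mu/\alpha=(1+z)/(1-z)$. Moreover, $U(\alpha I-P_1)y=z(\alpha I+P_1)y$. Taking norms and using (6) gives the last equality. $\square$

**Lemma 3.** *Let $A=H$ have eigenvalues $1=\lambda_1\le\lambda_2\le\dots\le\lambda_n$, and let $u$ be a unit eigenvector for $\lambda_1$. Put $w=\|W\|$ and $w_1=\|Wu\|$.*

*(a) If $w_1^2-w^2/\lambda_2>2w$, then $\mathcal N(A)\ge2\sqrt{w_1^2-w}$.*

*(b) If $w_1^2\ge2nw$, then $\mathcal N(A)\ge2\sqrt{w_1^2-2nw}$.*

**Proof.** The matrix $B=\alpha^2I-W^2=\alpha^2I+W^*W$ is positive definite and commutes with $W$. Since $S=0$, we have $HFH^{-1}=BH^{-1}-W$. Hence $F$ is similar to

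$$Z-W,\qquad Z=B^{1/2}H^{-1}B^{1/2}.\tag{15}$$

The eigenvalues $\xi_1\ge\xi_2\ge\cdots$ of the Hermitian matrix $Z$ are those of $H^{-1/2}BH^{-1/2}$. By the minimax principle,

$$\xi_1\ge\alpha^2+w_1^2,\qquad \xi_2\le(\alpha^2+w^2)/\lambda_2.$$

For $0\le t\le1$, the eigenvalues of $Z-tW$ lie in the closed discs of radius $w$ about the $\xi_j$. By continuity in $t$, each connected component of the union of these discs contains an eigenvalue of $Z-W$.

In case (a), $\xi_1-\xi_2>2w$ for every $\alpha$, so the first disc is a component and $\rho(F)\ge\xi_1-w$. Lemma 2 gives

$$\mathcal N(A,\alpha)\ge\alpha+\frac{w_1^2-w}\alpha\ge2\sqrt{w_1^2-w}.$$

In general, the component of $\xi_1$ consists of at most $n$ discs, so $\rho(F)\ge\xi_1-2nw$. This gives (b) in the same way. $\square$

We therefore need a sparse matrix $H$ with an isolated smallest eigenvalue, whose eigenvector nearly realizes a large norm of $W$. We start from a Toeplitz matrix of the type used by Oswald [11], modify it to create this eigenvalue, and then apply the entrywise sampling of Arora, Hazan and Kale [15].

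The sampling error is controlled by a result of Bandeira and van Handel [16, Corollary 3.12], which we state after symmetrization and integration of the tail bound. If $E$ is a real symmetric $k\times k$ random matrix whose entries on and above the diagonal are independent, centered and bounded in modulus by $\varepsilon$, then

$$\mathbb E\|E\|\le c_3\Big(\max_i\Big(\sum_j\mathbb EE_{ij}^2\Big)^{1/2}+\varepsilon\sqrt{\ln k}\Big),\tag{16}$$

where $c_3$ is an absolute constant.

**Lemma 4.** *For every $g\in(0,1/100]$ there are constants $k_g$ and $C_g\ge1$ with the following property. For every even $k\ge k_g$ and every $\kappa\ge2$, there is a real symmetric, $(C_g\ln^2k)$-sparse matrix $H$ of order $k$, with constant diagonal and spectrum in $[1,\kappa]$, such that*

$$\mathcal N(H)\ge(1-2g)\frac2\pi(\kappa-1)\ln k.\tag{17}$$

**Proof.** Below, "large $k$" depends only on $g$. Put $\ell=(1-g)\frac2\pi\ln k$.

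*Step 1: a full matrix.* Let $C$ be the $k\times k$ matrix with

$$C_{ii}=0,\qquad C_{ij}=\frac2\pi\,\frac{\sin((i-j)\pi/2)}{i-j}\quad(i\ne j).$$

It is a Toeplitz matrix with symbol $\operatorname{sgn}(\cos\theta)$, so $\|C\|\le1$. The unit vectors $x$ and $x'$ with

$$x_j=\sqrt{2/k}\,\cos(j\pi/2),\qquad x'_j=\sqrt{2/k}\,\sin(j\pi/2)$$

are supported on the even and the odd indices, respectively. For odd $i$ and even $j$, we have $\sin((i-j)\pi/2)=\sin(i\pi/2)\cos(j\pi/2)$. Thus,

$$x'^T\widetilde Cx=\frac4{\pi k}\sum_{\substack{1\le m<k\\ m\text{ odd}}}\frac{k-m}m=\frac2\pi\ln k+O(1).\tag{18}$$

Let $\Pi=I-xx^T$ and

$$X=(1-g)\Pi C\Pi-xx^T.$$

Then $Xx=-x$, and the other eigenvalues of $X$ lie in $[-1+g,1-g]$. Since $Cx$ is supported on the odd indices, $x^TCx=0$, and

$$X=(1-g)\big(C-x(Cx)^T-(Cx)x^T\big)-xx^T.\tag{19}$$

Each rank-one term has Frobenius norm at most one, so $\|\widetilde X-(1-g)\widetilde C\|\le3$. By (18) and Lemma 1(a),

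$$\ell-O(1)\le\|\widetilde Xx\|\le\|\widetilde X\|\le\ell+O(1).\tag{20}$$

Formula (19) also shows that $|X_{ii}|=x_i^2\le2/k$. The absolute row sums of $C$ are $O(\ln k)$, and $\|x\|_1\|x\|_\infty=1$. Hence the absolute row sums of $X$ are at most $c_4\ln k$, with an absolute constant $c_4\ge1$.

*Step 2: sampling.* Let $t=t_0\ln k$, where $t_0\ge1$ will depend only on $g$. For $i<j$, put $p_{ij}=\min\{1,t|X_{ij}|\}$. Independently, set $Y_{ij}=Y_{ji}=X_{ij}/p_{ij}$ with probability $p_{ij}$, and set these entries to zero otherwise. Let $Y_{ii}=0$.

The entries of $E=Y-\mathbb EY$ satisfy $|E_{ij}|\le1/t$ and $\mathbb EE_{ij}^2\le|X_{ij}|/t$. By (16), a sufficiently large $t_0$ gives

$$\mathbb E\|E\|\le c_3\left(\sqrt{\frac{c_4}{t_0}}+\frac1{t_0\sqrt{\ln k}}\right)\le\frac{g^3}4.$$

Then $\|E\|\le g^3/2$ with probability at least $1/2$.

Put $C_g=6c_4t_0$. The expected number of nonzeros in a row of $Y$ is at most $\frac16C_g\ln^2k$. By Chernoff's inequality, the probability that some row has more than $C_g\ln^2k$ nonzeros is at most $k\,2^{-C_g\ln^2k}$, which tends to zero. The matrices $\mathbb EY$ and $X$ differ only on the diagonal. Hence, for large $k$, there is a $(C_g\ln^2k)$-sparse realization $Y$ with

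$$\|Y-X\|\le g^3.$$

*Step 3: the lowest eigenvector.* By Weyl's inequalities, the eigenvalues $y_1\le\dots\le y_k$ of $Y$ satisfy

$$|y_1+1|\le g^3,\qquad y_2-y_1\ge g/2,\qquad y_k-y_1\le2.$$

Let $u$ be a real unit eigenvector for $y_1$ with $u^Tx\ge0$. We have $(X-y_1I)\Pi u=\Pi(X-Y)u$, and $X-y_1I\ge(g-g^3)I$ on $x^\perp$. Therefore,

$$\|\Pi u\|\le\frac{g^2}{1-g^2},\qquad \|u-x\|\le\sqrt2\,\|\Pi u\|\le2g^2.$$

Lemma 1(a) gives $\|\widetilde Y-\widetilde X\|\le g^3\gamma_k$. Together with (20), this shows that, for large $k$,

$$\|\widetilde Y\|\le(1+g^2)\ell,\qquad \|\widetilde Yx\|\ge(1-g^2)\ell,\qquad \|\widetilde Yu\|\ge(1-4g^2)\ell.\tag{21}$$

*Step 4: the matrix $H$.* Define

$$H=I+\tfrac12(\kappa-1)(Y-y_1I).$$

It has the required sparsity, diagonal and spectrum, and $W=\frac12(\kappa-1)\widetilde Y$. In the notation of Lemma 3, $\lambda_2\ge1+g/4$, so $1/\lambda_2\le1-g/5$. By (21), $w_1\ge(1-5g^2)w$ and $w\ge w_1\ge\ell/4$. Consequently,

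$$w_1^2-\frac{w^2}{\lambda_2}\ge\left(\frac g5-10g^2\right)w^2\ge\frac g{10}w^2>2w$$

for large $k$. Since $w\le2w_1$, Lemma 3(a) yields

$$\mathcal N(H)\ge2\sqrt{w_1^2-2w_1}\ge2w_1-4\ge(1-4g^2)(\kappa-1)\ell-4.$$

As $(1-4g^2)(1-g)>1-2g$, this implies (17) for large $k$. $\square$

**Proof of Theorem 2.** The upper bounds follow from Corollary 1.

For the lower bounds, we may enlarge a symmetric matrix $H$ with constant diagonal to $H\oplus H_{11}I$. This preserves its sparsity, its diagonal value and its condition number. It does not decrease $\mathcal N$, because the iteration matrix is also a direct sum.

To prove (13), apply Lemma 4 with $k=2\lfloor n/2\rfloor$. For each fixed $g$, we eventually have $C_g\ln^2k\le d$. Then let $g\to0$.

To prove (12), fix $g=1/100$ and put $m=\min\{\sqrt d,\ln n\}$. If $m$ exceeds a suitable absolute constant, let $k$ be the largest even integer not exceeding $\exp(m/\sqrt{C_g})$. Then

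$$k_g\le k\le n,\qquad C_g\ln^2k\le d,\qquad \ln k\ge\frac m{2\sqrt{C_g}},$$

and Lemma 4 gives the claim.

Otherwise, $m$ is bounded, and we use

$$H=\frac12\begin{pmatrix}\kappa+1&\kappa-1\\ \kappa-1&\kappa+1\end{pmatrix}.$$

Here $\delta=(\kappa-1)/2$ and $B=(\alpha^2+\delta^2)I$, so (15) gives $\operatorname{tr}F=(\alpha^2+\delta^2)(1+1/\kappa)$. Thus $\rho(F)\ge\alpha\delta$ and $\mathcal N(H)\ge\delta\ge\kappa/4$. $\square$

### 3.3. The Best Numbering

Let $\mathcal N_{\rm best}(A)$ be the minimum of $\mathcal N(QAQ^T)$ over all permutation matrices $Q$. The next result shows that renumbering removes the factor $\min\{\sqrt d,\ln n\}$ from the worst case, but does not restore the square root of $\kappa$.

**Theorem 3.** *Let $n\ge2$ and $\kappa>1$, and consider the matrices $A$ of order $n$ whose Hermitian part $H$ is positive definite with condition number at most $\kappa$.*

*(a) There is an absolute constant $c_5$ such that $\kappa\le\sup_A\mathcal N_{\rm best}(A)\le c_5\kappa$.*

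*(b) If the graph of $H$ is properly colored with $p\ge2$ colors and the unknowns are numbered color by color, then $\mathcal N(A)\le1+\gamma_p(\kappa-1)$.*

*(c) Over the matrices for which the graph of $H$ is bipartite, the supremum of $\mathcal N_{\rm best}(A)$ is exactly $\kappa$. The corresponding convergence factor is $(\kappa-1)/(\kappa+1)$.*

**Proof.** By [12, Theorem 3], every Hermitian matrix $X$ can be renumbered so that its strictly lower triangular part has norm at most an absolute constant times $\|X\|$. Applying this to $X=H-aI$ and using Corollary 1 gives the upper bound in (a).

In (b), distinct unknowns of the same color are not coupled. Lemma 1(a), with the colors as labels, gives $\|W\|\le\gamma_p\delta$, and Corollary 1 applies. Since $\gamma_2=1$, this also gives the upper bound in (c).

For the lower bounds, put $\epsilon=(\kappa-1)/(\kappa+1)$ and consider

$$A_t=\begin{pmatrix}1&\epsilon\\ \epsilon&1\end{pmatrix}+\mathrm it\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad t>0.$$

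This matrix is unchanged when its two unknowns are exchanged. With $c=(\alpha-1)/(\alpha+1)$, direct calculation gives

$$V=\begin{pmatrix}c&0\\-\epsilon(1-c^2)&c\end{pmatrix},\qquad \lim_{t\to\infty}U=\begin{pmatrix}0&-1\\-1&0\end{pmatrix},$$

where the limit is uniform for $\alpha$ in compact subsets of $(0,\infty)$.

If $|c|\ge\epsilon$, then $\rho(VU)\ge|\det VU|^{1/2}=|c|\ge\epsilon$. The parameters with $|c|\le\epsilon$ form a compact interval. There, the limit of $VU$ has characteristic polynomial

$$z^2-\epsilon(1-c^2)z-c^2.$$

Its value at $z=\epsilon$ is $-c^2(1-\epsilon^2)\le0$, so it has a root $z\ge\epsilon$. Hence $\liminf_{t\to\infty}\mathcal N(A_t)\ge\kappa$. The same bound holds for every numbering of $A_t\oplus I_{n-2}$. $\square$

A greedy coloring of a $d$-sparse matrix uses at most $d+1$ colors. Thus, part (b) gives an inexpensive numbering with $\mathcal N=O(\kappa\ln(d+1))$.

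## 4. Application

**Example 1.** We consider the linear part of the first test problem of [7], namely

$$-(u_{xx}+u_{yy})+q(u_x+u_y)\quad\text{in }\Omega=(0,1)^2,$$

with Dirichlet boundary conditions. Central differences with step size $h$, multiplied by $h^2$, give

$$A=A_1\otimes I+I\otimes A_1,\qquad A_1=\operatorname{tridiag}\left(-1-\tfrac{qh}2,\ 2,\ -1+\tfrac{qh}2\right).\tag{22}$$

We fix $q\ge0$, let $h\to0$, and allow an arbitrary numbering of the interior grid points. The renumbered matrix is again denoted by $A$.

For an interior point $v$, let $\omega(v)$ be the number of its interior neighbors numbered before $v$, minus the number numbered after $v$. We say that a sequence of numberings has *imbalance density* $\beta\in L^\infty(\Omega)$ if

$$h^2\sum_v\omega(v)^2f(v)\to\int_\Omega\beta f\qquad\text{for every }f\in C(\overline\Omega).\tag{23}$$

Since $0\le\omega^2\le16$, every sequence of numberings has a subsequence with such a density, and $0\le\beta\le16$. For $\alpha\ge0$, define

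$$\Theta(\alpha)=\max_{0\ne\phi\in H_0^1(\Omega)}\frac{\int_\Omega(\alpha^2+\beta)|\phi|^2}{\int_\Omega\left(|\nabla\phi|^2+\frac{q^2}2|\phi|^2\right)}.$$

**Theorem 4.** *Let $q\ge0$ be fixed, and suppose that the numberings have imbalance density $\beta$. Then*

$$\lim_{h\to0}h^2\mathcal N(A)=\inf_{\alpha>0}\frac{\Theta(\alpha)}\alpha.\tag{24}$$

*The limit is zero if and only if $\beta=0$ almost everywhere. Otherwise, the optimal parameters converge to the unique minimizer in (24). In particular, if $\beta$ is a positive constant, then*

$$\alpha_{\rm opt}\to\sqrt\beta,\qquad \rho(T(\alpha_{\rm opt}))=1-\frac{2\pi^2+q^2/2}{\sqrt\beta}\,h^2+o(h^2).\tag{25}$$

**Proof.** We have $\|H\|\le8$ and $\|W\|\le4$. Writing each central difference as the mean of two one-sided differences gives

$$\|Sy\|\le\sqrt2\,qh\,(y^*Hy)^{1/2}.\tag{26}$$

*Step 1: a limit operator.* Let $e_{jk}=2\sin(j\pi x)\sin(k\pi y)$. The vectors $(h\,e_{jk}(v))_v$, with $1\le j,k<1/h$, form an orthonormal eigenbasis of $H$. We identify them with the functions $e_{jk}\in L^2(\Omega)$, and extend matrices by zero on the remaining modes.

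The eigenvalue of $h^{-2}H$ on $e_{jk}$ is at least $4(j^2+k^2)$ and tends to $\pi^2(j^2+k^2)$. Hence $R_h=hH^{-1/2}$ converges in norm to the compact operator $R=(-\Delta)^{-1/2}$, where $\Delta$ is the Dirichlet Laplacian.

Next, consider the skew-Hermitian matrices

$$Q_h=H^{-1/2}SH^{-1/2}=R_h\,(h^{-1}SH^{-1/2}).$$

By consistency of central differences, their entries in the sine basis tend to those of $Q=qR(\partial_x+\partial_y)R$. Let $E_m$ be the projection onto the modes with $j,k\le m$. By (26) and skew symmetry,

$$\|Q_h(I-E_m)\|=\|(I-E_m)Q_h\|\le q/m.$$

Thus $Q_h\to Q$ in norm, and also $(I+Q_h)^{-1}\to(I+Q)^{-1}$.

A smooth function $f$, sampled on the grid, satisfies $(Wf)(v)=-\omega(v)f(v)+O(h)$ uniformly in $v$. For two fixed basis vectors $e$ and $e'$, it follows from (23) that

$$\langle P_2P_1e,e'\rangle=\langle(H+W)e,(W-S)e'\rangle=\langle We,We'\rangle+o(1)\to\int_\Omega\beta\,ee'.$$

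The uniformly bounded operators $P_2P_1$ therefore converge weakly to multiplication by $\beta$. Since $R$ is compact, $R_hP_2P_1R_h\to R\beta R$ in norm.

Now let $\alpha_h\to\alpha\in[0,\infty)$, and form the matrix $F$ of Lemma 2 with parameter $\alpha_h$. As $A=H^{1/2}(I+Q_h)H^{1/2}$, the matrix $h^2F$ is similar to

$$K_h=(I+Q_h)^{-1}R_h(\alpha_h^2I+P_2P_1)R_h,$$

and $K_h$ converges in norm to the compact operator $K=(I+Q)^{-1}R(\alpha^2+\beta)R$.

The operator $R(I+Q)^{-1}R$ solves the Dirichlet problem for $-\Delta+q(\partial_x+\partial_y)$. Hence the nonzero eigenvalues $\theta$ of $K$ are those of

$$(\alpha^2+\beta)u=\theta\big(-\Delta u+q(u_x+u_y)\big),\qquad u\in H_0^1(\Omega).$$

The substitution $u=e^{q(x+y)/2}\phi$ turns this into $(\alpha^2+\beta)\phi=\theta(-\Delta+q^2/2)\phi$. So these eigenvalues are positive, and $\rho(K)=\Theta(\alpha)$. The spectrum is continuous in the Hausdorff metric at every compact operator [17]. Therefore, $\rho(K_h)\to\Theta(\alpha)$, and every limit of eigenvalues of $K_h$ lies in $[0,\Theta(\alpha)]$.

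*Step 2: parameters with a positive limit.* Suppose that $\alpha>0$. Lemma 2 gives

$$h^2\mathcal N(A,\alpha_h)\ge\rho(K_h)/\alpha_h\to\Theta(\alpha)/\alpha>0.\tag{27}$$

For the opposite inequality, choose $\mu$ and $y$ in Lemma 2 so that $\nu=\mathcal N(A,\alpha_h)$. By (27) and the last expression in (14), $y^*Hy=O(h^2)$. Hence $\|Hy\|=O(h)$, and (26) gives $\|Sy\|=O(h^2)$ and $y^*Ay=O(h^2)$. On the other hand,

$$\mu\,y^*Ay=\alpha_h^2+y^*P_2P_1y=\alpha_h^2+\|Wy\|^2+O(h).$$

Thus $h^2|\mu|$ stays away from zero, and every limit point of $h^2\mu$ lies in $(0,\Theta(\alpha)]$. By (14),

$$h^2\nu\le\frac{|h^2\mu|^2+h^4\alpha_h^2}{\alpha_h\operatorname{Re}(h^2\mu)}.$$

Together with (27), this proves

$$h^2\mathcal N(A,\alpha_h)\to\Theta(\alpha)/\alpha.\tag{28}$$

*Step 3: optimization.* If $\beta=0$, then $\Theta(\alpha)/\alpha\to0$ as $\alpha\to0$, and (24) follows from (28).

Otherwise, $\Theta(0)>0$. Optimal parameters exist for each $h$, because $|\det T(\alpha)|\to1$ as $\alpha\to0$ or $\alpha\to\infty$. If $\alpha_h\to0$, then $\rho(K_h)/\alpha_h\to\infty$ by Step 1. The same is true if $\alpha_h\to\infty$, since $K_h/\alpha_h^2$ then tends to $(I+Q)^{-1}R^2$, whose spectral radius is $1/(2\pi^2+q^2/2)$. In both cases, $h^2\mathcal N(A,\alpha_h)\to\infty$.

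Hence the optimal parameters stay in a compact subset of $(0,\infty)$. By (28), each of their limit points minimizes $\Theta(\alpha)/\alpha$, which proves (24) with a positive limit. The minimizer is unique, because $\Theta(\alpha)/\alpha$ is an attained maximum of strictly convex functions of $\ln\alpha$.

For constant $\beta$, we have $\Theta(\alpha)=(\alpha^2+\beta)/(2\pi^2+q^2/2)$, and (25) follows. $\square$

We now evaluate three numberings.

*Red–black numbering.* Here $\omega=\pm4$ away from the boundary, so $\beta=16$. The optimal factor in (25) agrees, up to $o(h^2)$, with the factor $\sqrt{1-(qh/2)^2}\cos\pi h$ of the point Jacobi method.

*Uniformly random numbering.* At a point with four interior neighbors, $\omega$ is uniformly distributed on $\{0,\pm2,\pm4\}$, so $\mathbb E\omega^2=8$. Generate the numbering by sorting independent uniform labels. Values of $\omega$ at grid distance greater than two are then independent, and the sum in (23) has variance $O(h^2)$. This is summable over $h=1/2,1/3,\dots$. Chebyshev's inequality and the Borel–Cantelli lemma, applied to a countable dense set of functions $f$, show that $\beta=8$ almost surely.

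*Lexicographic numbering.* Here $\beta=0$. The matrix $P_1$ is twice the sum of the two backward differences, so $\|P_1y\|^2\le8\,y^*Hy$. By (14), $\mathcal N(A,\alpha)\le\alpha/\lambda+8/\alpha$, where $\lambda=8\sin^2(\pi h/2)$.

Table 1 collects these results, together with the HSS bound of [2].

**Table 1.** Parameters and values of $\mathcal N$ for Example 1, with $q$ fixed and $h\to0$.

| Scheme | Numbering | Parameter | $\mathcal N$ |
|---|---|---|---|
| HSS | any | $4\sin\pi h$ | $\le\cot(\pi h/2)$ |
| GPSS | lexicographic | $8\sin(\pi h/2)$ | $\le2/\sin(\pi h/2)$ |
| GPSS | random (almost surely) | $\alpha_{\rm opt}\to2\sqrt2$ | $\sim4\sqrt2\,h^{-2}/(2\pi^2+q^2/2)$ |
| GPSS | red–black | $\alpha_{\rm opt}\to4$ | $\sim8\,h^{-2}/(2\pi^2+q^2/2)$ |

The table does not contradict the comparison in [7], which uses the lexicographic numbering and $qh/2>4$. It shows that, under mesh refinement, GPSS can keep the order of HSS only if all but a vanishing fraction of the points have as many earlier as later neighbors. It also shows that the colorings of Theorem 3, which protect against the worst case, can be a poor choice for a particular matrix.

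**Example 2.** The matrices of Lemma 4 are random. For large $\kappa$, there are explicit matrices that nearly attain the bound $\kappa\sqrt d$. Let $n=2^d$ and

$$\sigma_1=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad \sigma_3=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$

The matrix

$$X=\frac1{\sqrt d}\sum_{j=1}^dX_j,\qquad X_j=\sigma_3^{\otimes(j-1)}\otimes\sigma_1\otimes I^{\otimes(d-j)},$$

is the normalized signed adjacency matrix of the cube $\{0,1\}^d$ used by Huang [18]. It is $d$-sparse, and $X^2=I$ because the $X_j$ anticommute and square to $I$.

Number the vertices by the reflected Gray code. That is, the $j$th most significant binary digit of the position of $v$ is $v_1+\dots+v_j$ modulo $2$. Let $v'$ differ from $v$ only in coordinate $j$. Then $X_{vv'}=(-1)^{v_1+\dots+v_{j-1}}/\sqrt d$, and $v$ comes after $v'$ exactly when $v_1+\dots+v_j$ is odd. Therefore, $\widetilde X_{vv'}=-(-1)^{v_j}/\sqrt d$, that is,

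$$\widetilde X=\frac1{\sqrt d}\sum_{j=1}^dI^{\otimes(j-1)}\otimes J\otimes I^{\otimes(d-j)}.$$

This numbering has turned anticommuting terms into commuting ones. If $f$ is a unit vector with $Jf=\mathrm if$, then $\psi=f^{\otimes d}$ satisfies $\widetilde X\psi=\mathrm i\sqrt d\,\psi$. Thus, the constant in Lemma 1(b) is exact for every $d$.

Both $\sigma_1$ and $\sigma_3$ anticommute with $J$. Hence $X_j\psi$ is a unit eigenvector of $\widetilde X$ with eigenvalue $\mathrm i(d-2j)/\sqrt d$, and the vectors $\psi,X_1\psi,\dots,X_d\psi$ are orthonormal. The unit vector $u=(\psi-X\psi)/\sqrt2$ satisfies $Xu=-u$ and

$$\|\widetilde Xu\|^2=\frac d2+\frac1{2d^2}\sum_{j=1}^d(d-2j)^2=\frac{2d^2+1}{3d}.$$

Apply Lemma 3(b) to $A=\frac12(\kappa+1)I+\frac12(\kappa-1)X$, and enlarge $A$ as in the proof of Theorem 2. With (11), we obtain, for every fixed integer $d\ge1$ and every fixed $n\ge2^d$,

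$$\sqrt{\frac{2d^2+1}{3d}}\le\liminf_{\kappa\to\infty}\frac{\mathcal N_{\max}(n,d,\kappa)}\kappa\le\limsup_{\kappa\to\infty}\frac{\mathcal N_{\max}(n,d,\kappa)}\kappa\le\sqrt d.\tag{29}$$

The two ends differ by a factor smaller than $\sqrt{3/2}$.

## 5. Conclusions

The triangular splitting (5) makes the first half-step cheap, but it loses the square-root guarantee of HSS. For $\kappa\ge2$ and an optimal parameter, its worst-case number of steps per digit is of order $\kappa\min\{\sqrt d,\ln n\}$ for a given numbering, and of order $\kappa$ for the best one. The parameter (9) achieves the first of these orders without experimental tuning. With this parameter, Corollary 1 bounds the length of every GPSS inner loop of the JFGPSS method, independently of the skew-Hermitian part and of the nonlinear term.

Several questions remain open. We have not found the exact constant when $d=O(\ln^2n)$, although (29) confines it to a short interval for large $\kappa$ and $n\ge2^d$. We have not treated GPSS splittings with $\mathcal K\ne0$. Finally, Theorem 4 keeps $q$ fixed, so it does not describe the convection-dominated regime in which GPSS was observed to outperform HSS.
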